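# A Universal Distributed Observer and an Exact Resilience Condition for Multi-agent Formation under Bounded Multiplicative Link Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which multiplicative link faults a leader–follower network can tolerate. The faults range over an arbitrary compact, shift-invariant class of weight sequences. They may reverse signs, jump at every sample, and be chosen by an attacker who sees the current messages. For noise-free, synchronously sampled links and a linear leader without exponentially growing modes, the formation reference can be estimated if and only if the attacker cannot hide an error from any group of followers while the others probe that group. One randomized observer, which knows neither the network nor the fault class, converges almost surely in every such case. For followers with sufficient input authority, the same condition characterizes input-constrained formation tracking. For independent interval faults, it reduces to a spanning-tree test when the displacements are known and to a determinant test when they must be estimated. The transient can be long: for some tolerable classes, every scheme needs a number of samples exponential in the network size.

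## I. Introduction

In leader–follower formation control, few followers observe the leader, and the others must learn their references through the network. A standard design gives each follower a distributed observer and a local tracking controller. Xu, Dai, Suleman and Shi [1] combine this architecture with model predictive control (MPC) to handle input constraints and unknown time-varying link weights.

Their fault model follows [2], [3]. It requires the weights to be bounded, to have bounded derivatives, and to keep their signs. Related designs add event triggering [4] or relax the bound on the rate of change [5]. For nonnegative weights, Moreau [6] identified joint connectivity as the condition for consensus. For negative weights, [7], [8] compute how far constant weights can be perturbed before the standard consensus protocol fails. Unknown constant couplings that are H-matrices with positive diagonal are stabilized in [9].

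These results describe what a given protocol withstands. The underlying question is which faults can be withstood by *some* protocol. Such questions have been answered for adversaries who delete messages [10]. An attacker who controls signed weights can also cancel messages against one another while leaving the graph connected. We know of no earlier solvability characterization for this attacker.

This paper gives one, for noise-free sampled links, compact shift-invariant fault classes, and linear leaders without exponentially growing modes. The contributions are as follows.

- A necessary and sufficient condition is proved for estimation and, under an input authority assumption, for constrained formation tracking (Theorem 3). Necessity covers all causal distributed schemes, including those tailored to the network.
- One randomized observer succeeds whenever any scheme does (Theorem 1). It needs a common clock, but no labels, network size, graph information or fault bounds. Its error is almost surely eventually below $\exp(-ct^\alpha)$, where $\alpha<1$ can be chosen arbitrarily close to one.
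- The condition is evaluated for several fault classes. For interval faults, the derivative bound is irrelevant, and with known displacements only a spanning tree must keep its signs. In contrast, a moving attack can defeat every scheme although an intact spanning tree exists at every sample.

Several ideas are borrowed. Dividing stations into two groups and signalling between them comes from decentralized control [11], [12]. Exhaustive search is used for universal control in [13], and zooming in [14]. The holding and objecting states below resemble the moods in Young's trial-and-error learning [15]. The local controller is a routine application of Teel's nested saturations [16].

Section II formulates the problem, and Section III gives the design. Section IV proves the main results, Section V applies them to specific fault classes, and Section VI concludes.

*Notation.* The maximum norm and its induced matrix norm are $|\cdot|$, and their Euclidean counterparts are $\|\cdot\|$. For $z\in(\mathbb R^d)^M$ and $H\in\mathbb R^{M\times M}$, $Hz$ means $(H\otimes I_d)z$. For $T\subseteq\{1,\dots,M\}$, $z_T$ collects the blocks indexed by $T$, and $(v,w)$ has blocks $v$ on $T$ and $w$ on $T^c$. The first unit vector is $\mathbf e$. The map $\mathrm{sat}_a$ clips each component to $[-a,a]$, and $\mathrm{poly}(n)$ denotes a quantity of at most polynomial growth.

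## II. Problem Formulation

### A. Multi-agent System

There are $M$ followers with states $x_i=(x_{i,1},\dots,x_{i,r})\in\mathbb R^d$, where $d=rm$ and
$$
\dot x_{i,l}=x_{i,l+1}\quad(l<r),\qquad \dot x_{i,r}=f_i(x_i)+G_i(x_i)u_i. \tag{1}
$$
The functions $f_i,G_i$ are locally Lipschitz. Each follower knows its own model and state. The leader, node $0$, obeys $\dot\xi_0=S_0\xi_0$ in $\mathbb R^d$, with $S_0$ and $\xi_0(0)$ unknown. The reference of follower $i$ is $\xi_0(t)+\Delta_i$, with $\Delta_i$ constant.

**Assumption 1.** No eigenvalue of $S_0$ has positive real part.

### B. Communication Faults and Input Constraints

The links are sampled at $t_n=n\tau$, where $\tau>0$ is fixed and all followers know $n$. Let $a_{ij}(n)\in\mathbb R$ be the weight of the link from node $j$ to follower $i$. The sum $H(n)$ of the Laplacian and pinning matrices acts by
$$
[H(n)z]_i=\sum_{j=1}^M a_{ij}(n)(z_i-z_j)+a_{i0}(n)z_i .
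$$
Every real $M\times M$ matrix has this form for suitable signed weights.

On a *channel with target* $\theta$, follower $i$ transmits $z_i(n)\in\mathbb R^d$ and receives only the innovation
$$
\epsilon_i(n)=[H(n)(z(n)-\theta)]_i . \tag{2}
$$
The state channel has $\theta_i=\xi_0(t_n)$. Each of the $d$ dynamics channels has a column of $S_0$ as its common target. The displacement channel has $\theta_i=\Delta_i$. These innovations are the local errors that drive the observers of [1].

**Assumption 2.** The fault class $\mathcal X$ is a nonempty set of sequences $(H(0),H(1),\dots)$ with $|H(n)|\le\bar h$ for some $\bar h\ge1$. It is closed under pointwise limits and under deletion of the first term.

Write $\mathcal X_l$ for the compact set of its prefixes of length $l$. Assumption 2 accommodates bounds on amplitudes, increments, outage lengths and the number of corrupted links.

An *attack* assigns a sequence in $\mathcal X$ to each channel. The matrix $H(n)$ may be any Borel function of the system data and of all random numbers drawn up to and including sample $n$. Thus the attacker sees current transmissions, but not future random draws. Different channels may receive different sequences. Corollary 1 treats attackers who must use the same sequence on all channels, as in [1].

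The input $u_i$ must lie in a compact convex set $\Omega_i$. The next assumption is used only for tracking.

**Assumption 3.** There are known constants $\bar a\ge0$ and $\mu>0$ such that:

(i) the reference satisfies $|\dot\xi_{0,r}|\le\bar a$ and, for $l<r$, $\dot\xi_{0,l}=\xi_{0,l+1}$ and $\Delta_{i,l+1}=0$;

(ii) for every $i$ and $x$, the set $f_i(x)+G_i(x)\Omega_i$ contains $\{a:|a|\le\bar a+\mu\}$.

### C. Formation Tracking Control Objective

We consider two problems. In **Problem K**, each follower knows its own $\Delta_i$, and there is no displacement channel. In **Problem U**, the displacements are unknown and accessible only through that channel.

In a *distributed scheme*, each follower's transmissions, estimates and inputs are causal Borel functions of its own data, its innovations and random numbers. The scheme may depend on $\mathcal X$, and the random numbers may be shared.

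A problem is *solvable* if some scheme makes every follower's error in estimating $\xi_0+\Delta_i$ tend to zero almost surely, for all leaders satisfying Assumption 1, all displacements and all attacks. *Formation tracking* requires instead that $\tilde x_i=x_i-\xi_0-\Delta_i\to0$ almost surely, with $u_i\in\Omega_i$. This must hold for all initial states, all attacks and all references satisfying Assumptions 1 and 3(i).

**Definition 1.** Fix a nonempty set $T$ of followers. A *letter* is a vector in $(\mathbb R^d)^{T^c}$, and a *word* is a nonempty finite sequence of letters. If $T^c$ is empty, there is one letter. A *response* is a map $\sigma$ from words to matrices such that, for every word,
$$
\big(\sigma(w_1),\sigma(w_1w_2),\dots,\sigma(w_1\cdots w_l)\big)\in\mathcal X_l .
$$
A vector $v\in(\mathbb R^d)^T$ *can be hidden from* $T$ if some response satisfies
$$
[\sigma(w_1\cdots w_l)(v,w_l)]_T=0\quad\text{for every word.}
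$$

Here $v$ is an error held by the group, and the letters are the outsiders' attempts to expose it. The resilience conditions are:

- $\mathrm C_K(d)$: no nonzero vector with equal blocks can be hidden from any nonempty $T$.
- $\mathrm C_U(d)$: no nonzero vector can be hidden from any nonempty $T$.

The second implies the first.

## III. Distributed Control Design

### A. Universal Leader Observer

*1) A routine for constant targets.* The routine has an integer parameter $p\ge1$. It runs in *common mode* when all $\theta_i$ are known to be equal, and in *private mode* otherwise.

Time is divided into epochs $k=1,2,\dots$. With $N=2^k$, epoch $k$ has $N^p$ stages, each stage has $N$ tests, and each test has $N$ consecutive samples. An epoch starts with centres $c_i=0$ and radius $\rho=k$. In each stage, put $\delta=\rho/k^2$. A test proceeds as follows.

1. Follower $i$ selects $q_i\in\{0,\dots,8k^2-1\}^d$. In common mode, all followers cycle through this set in lexicographic order. In private mode, they draw independently and uniformly.
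2. If $\delta q_i+8\rho\mathbb Z^d$ contains a point $y_i$ with $|y_i-c_i|\le2\rho$, the follower *holds* that unique point. Otherwise it *objects*.
3. At every sample, each follower draws a fresh $U_i(n)$ uniformly from $[-1,1]^d$. A holder transmits $y_i$, and an objector transmits $c_i+k\rho U_i(n)$.
4. A holder that receives $|\epsilon_i(n)|>\rho/k$ objects for the rest of the test. A follower still holding at the end *accepts* $y_i$.

At the end of a stage, each follower replaces $c_i$ by the first point it accepted in that stage, if any. Then $\rho$ is halved. At the end of an epoch, the output $\hat\theta_i$, initially zero, is set to $c_i$.

A centre moves by at most $2\rho$ per stage. Hence $|c_i|\le4k$, and
$$
|z_i(n)|\le6k^2=O(\log^2 n). \tag{3}
$$

*2) The complete observer.* The dynamics channels run the routine in common mode with parameter $p+1$, producing $\hat S_i(n)$. In Problem U, the displacement channel runs it in private mode with parameter $p$, producing $\hat\Delta_i(n)$. In Problem K, $\hat\Delta_i=\Delta_i$.

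Let $\Pi_i(n)$ be the spectral projector of $\hat S_i(n)$ for the eigenvalues with real part greater than $-1/(n+1)$. Put $\Lambda_i(n)=\hat S_i(n)\Pi_i(n)$.

The state channel runs the routine in common mode with parameter $p$, in moving coordinates. When the routine prescribes $z_i(n)$, the follower transmits $e^{\Lambda_i(n)t_n}z_i(n)$ and passes $e^{-\Lambda_i(n)t_n}\epsilon_i(n)$ back to the routine. Its estimate is
$$
\hat\xi_i(t)=e^{\Lambda_i(n)t}\hat\theta_i(n),\qquad t_n\le t<t_{n+1}. \tag{4}
$$

### B. MPC-based Formation Tracking Controller

For an error $\tilde x$ with segments $\tilde x_1,\dots,\tilde x_r$, define as in [16]
$$
\eta_{r-l}=\sum_{j=0}^{l}\binom lj\tilde x_{r-j},\qquad s_0=0,\qquad s_l=\mathrm{sat}_{\mu_l}(\eta_l+s_{l-1}),
$$
where $\mu_l=4^{l-r}\mu$. The map $\psi(\tilde x)=-s_r$ is globally Lipschitz and bounded by $\mu$.

At $t_n$, extend (4) to a predicted leader trajectory $\xi^*$ over a horizon $T_h\ge\tau$. Let $x^*$ solve (1) from $x_i(t_n)$ under an input $u^*$, and put $\tilde x^*=x^*-\xi^*-\hat\Delta_i(n)$. The follower minimizes
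$$
\int_{t_n}^{t_n+T_h}\big(\tilde x^{*\top}Q_i\tilde x^*+u^{*\top}R_iu^*\big)\,dt,\qquad Q_i,R_i\succ0,
$$
subject to $u^*\in\Omega_i$ and
$$
\big|\dot x_r^*-\mathrm{sat}_{\bar a}(\dot\xi^*_r)-\psi(\tilde x^*)\big|\le\varpi_n. \tag{5}
$$
Here $\varpi_n$ is any positive sequence tending to zero. The input is applied on $[t_n,t_{n+1})$. The analysis permits any feasible input, optimal or not.

**Lemma 1.** Under Assumption 3(ii), this problem is always feasible.

*Proof.* Solve the globally Lipschitz integrator chain with $\dot x^*_r=\mathrm{sat}_{\bar a}(\dot\xi^*_r)+\psi(\tilde x^*)$. This expression is bounded by $\bar a+\mu$, so some input in $\Omega_i$ realizes it at every time. The one of least Euclidean norm is measurable in time. ∎

**Remark 1.** Constraint (5) replaces the Lyapunov constraint of [1], which can be infeasible. For $\dot s=u$ with $|u|\le1$, the inequality $su\le-cs^2$ has no solution when $|s|>1/c$.

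## IV. Closed-loop Stability Analysis

Assumption 2 is in force throughout this section.

### A. Convergence of Estimation

Fix $T$, and let $\Sigma$ be the set of responses with the topology of pointwise convergence. It is a closed subset of a product of compact balls, so it is compact by Tychonoff's theorem. For each word $w=w_1\cdots w_l$, the function
$$
\Phi_w(v,\sigma)=\big|[\sigma(w)(v,w_l)]_T\big|
$$
is continuous.

**Lemma 2.** If $v$ can be hidden from $T$, then so can $(Pv_i)_{i\in T}$ for every $P\in\mathbb R^{d\times d}$. Moreover, $v$ can be hidden by a Borel response.

*Proof.* The common zero set of the $\Phi_w$ is closed. Its projection along the compact factor $\Sigma$ is therefore closed, and this projection is the set of vectors that can be hidden. If $P$ is invertible and $\sigma$ hides $v$, then $w\mapsto\sigma(P^{-1}w)$ hides $Pv$, with $P$ acting blockwise. Invertible matrices are dense, which proves the first claim.

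Let $Y_l\subseteq\mathcal X_l$ be the closure of the set of length-$l$ histories produced by $\sigma$, with $Y_0$ consisting of the empty history. Given $h\in Y_l$ and a letter $w$, take words whose histories converge to $h$ and append $w$ to each. A convergent subsequence of the resulting matrices gives an $H$ with
$$
(h,H)\in Y_{l+1},\qquad [H(v,w)]_T=0 .
$$
The set of such $H$ is nonempty and compact, and it has closed graph in $(h,w)$. Its lexicographically smallest element is thus a Borel function of $(h,w)$. Choosing that element recursively gives a Borel response. ∎

The next lemma shows that random probing detects any error that cannot be hidden, without knowing which probes expose it.

**Lemma 3.** Let $\mathcal D$ be a compact set of vectors, none of which can be hidden from $T$. There are $L\in\mathbb N$ and $\gamma,\kappa,c_0>0$ with the following property. Let $v\in\mathcal D$. Let $w_1,\dots,w_L$ be independent and uniform on a cube of half-side $k\ge1$ containing $\{|w|\le\kappa\}$. Let each $H_l$ be a Borel function of $w_1,\dots,w_l$, with $(H_1,\dots,H_L)\in\mathcal X_L$. Then
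$$
\Pr\Big(\max_{l\le L}|[H_l(v,w_l)]_T|\ge\gamma\Big)\ge c_0k^{-MdL}. \tag{6}
$$

*Proof.* The open sets $\{\Phi_w>0\}$ cover $\mathcal D\times\Sigma$, so finitely many do. The maximum of these finitely many functions is at least some $2\gamma>0$. Extend the corresponding words to a common length $L$, obtaining a finite set $W$.

Put $\zeta=\min(1,\gamma/\bar h)$, and let $\kappa$ be one plus the largest norm of a letter used in $W$. Let $E$ be the set of words in the event (6).

Fix $u=(u_1,\dots,u_L)$ with $|u|\le\zeta$. The rule
$$
w_1\cdots w_l\mapsto H_l(w_1+u_1,\dots,w_l+u_l)
$$
extends to a response: project the arguments onto the cube, and continue each length-$L$ history by a fixed sequence in $\mathcal X$. Hence some $w\in W$ and $l\le L$ satisfy
$$
\big|[H_l(w_1+u_1,\dots,w_l+u_l)(v,w_l)]_T\big|\ge2\gamma .
$$
Replacing $(v,w_l)$ by $(v,w_l+u_l)$ changes the left side by at most $\bar h\zeta\le\gamma$. Thus $w+u\in E$.

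It follows that $|W|$ translates of $E$ cover $\{|u|\le\zeta\}$. Comparing volumes, in dimension at most $MdL$, gives $\Pr(E)\ge|W|^{-1}(\zeta/k)^{MdL}$. ∎

**Lemma 4.** Run the routine in common mode under $\mathrm C_K(d)$ with all $\theta_i$ equal, or in private mode under $\mathrm C_U(d)$. Suppose that it receives
$$
\epsilon(n)=H(n)(z(n)-\theta)+\nu(n),
$$
where $\theta$ is constant and $\nu(n)$ depends only on random numbers drawn up to sample $n$. Put $\alpha=p/(p+2)$. Suppose that for some $\beta>\alpha$, almost surely $|\nu(n)|\le\exp(-n^\beta)$ for all large $n$. Then, almost surely,
$$
|\hat\theta(n)-\theta|\le\exp(-cn^\alpha)
$$
for all large $n$, where $c>0$ depends only on $p$.

*Proof.* For each nonempty $T$, let $\mathcal D_T=\{v:1/2\le|v|\le3\}$, restricted to vectors with equal blocks in common mode. Apply Lemma 3 to these sets, taking the largest $L,\kappa$ and the smallest $\gamma,c_0$. Consider epochs so late that
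$$
k\ge\max(|\theta|,\bar h+1,\kappa+1),\qquad 2/k<\gamma,\qquad N\ge\max\big(ML,(8k^2)^d\big).
$$
Call a stage *regular* if $|c_i-\theta_i|\le\rho$ for all $i$ at its start, and $|\nu|\le\delta$ throughout it.

**Part 1: Wrong points are rarely accepted.** Fix a test. In it, mark $M$ disjoint consecutive periods, each consisting of $B=\lfloor N/(ML)\rfloor$ blocks of $L$ samples.

Suppose the stage is regular and a follower accepts $y_i$ with $|y_i-\theta_i|>\rho/2$. At most $M-1$ followers switch from holding to objecting, so in some period nobody switches. Let $T$ be the set of holders at the start of that period, and put
$$
v=\frac{y_T-\theta_T}{\rho},\qquad w(n)=\Big(\frac{c_j-\theta_j}{\rho}+kU_j(n)\Big)_{j\in T^c}.
$$
Every held point is within $3\rho$ of its target. In common mode, two held points are therefore within $6\rho$ of each other. They differ by an element of $8\rho\mathbb Z^d$, so they coincide. In both modes, $v\in\mathcal D_T$. Since nobody switches,
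$$
|[H(n)(v,w(n))]_T|\le 1/k+1/k^2<\gamma \tag{7}
$$
throughout the period.

We now bound the probability of this event for a fixed period. Condition on all random numbers except this routine's $U(n)$ from the start of the period onward. This fixes $T$, $v$ and the centres, and we need only consider the case $v\in\mathcal D_T$ and $\max_j|c_j-\theta_j|\le\rho$. Condition also on all $U_T(n)$.

The letters $w(n)$ are then independent and uniform on a cube of half-side $k$ containing $\{|w|\le\kappa\}$. Each $H(n)$ is a Borel function of the letters up to time $n$. By shift invariance, the matrices in each block form an element of $\mathcal X_L$. Lemma 3 thus applies to each block, conditionally on the preceding ones.

Summing over the $M$ periods, the probability that the stage is regular and the test accepts a point with error above $\rho/2$ is at most
$$
M\exp(-Bc_0k^{-MdL}). \tag{8}
$$

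**Part 2: Every follower accepts some point.** Round each $\theta_i$ down to a point $y_i^\circ\in\delta\mathbb Z^d$, and let $q_i^\circ=y_i^\circ/\delta$ modulo $8k^2$. In a regular stage, a test with $q=q^\circ$ starts with every follower holding $y_i^\circ$. Its innovations satisfy
$$
|\epsilon|\le(\bar h+1)\delta\le\rho/k,
$$
so every follower accepts. In common mode, every stage contains such a test. In private mode, a stage lacks one with probability at most
$$
\exp\big(-N(8k^2)^{-Md}\big). \tag{9}
$$

**Part 3: Convergence.** Epoch $k$ has $N^{p+1}$ tests. Since $N=2^k$, the bounds (8) and (9) remain summable over $k$ after multiplication by $N^{p+1}$. By the Borel–Cantelli lemma, almost surely neither failure occurs in any sufficiently late epoch.

For $k\ge2$, the sample indices in epochs $k$ and $k+1$ are comparable to $N^{p+2}$, with constants depending only on $p$. Also, $\delta\ge2^{-N^p}/k$ in epoch $k$. Since $\beta>\alpha$, almost surely $|\nu|\le\delta$ in all late epochs.

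The first stage of a late epoch is regular because $|\theta|\le k$. By Parts 1 and 2, a regular stage leaves every centre within $\rho/2$ of its target, so the next stage is regular too. The epoch therefore ends with error at most $k2^{-N^p}$. This output is used during epoch $k+1$, which gives the stated rate. ∎

**Remark 2.** The followers never have to agree on which test succeeded. A follower that remains undisturbed has, with high probability, a correct point, whatever happens to the others.

**Theorem 1.** Let Assumptions 1 and 2 hold, together with $\mathrm C_K(d)$ in Problem K or $\mathrm C_U(d)$ in Problem U. Under every attack, the observer of Section III-A almost surely satisfies
$$
|\hat S_i-S_0|+|\hat\xi_i-\xi_0|+|\Lambda_i\hat\xi_i-\dot\xi_0|+|\hat\Delta_i-\Delta_i|\le\exp\big(-ct^{p/(p+2)}\big)
$$
for all $i$ and all large $t$, with $c>0$ depending only on $p$ and $\tau$. Almost surely, its transmissions grow at most polynomially, and they are $O(\log^2n)$ if $e^{S_0t}$ is bounded for $t\ge0$.

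*Proof.* Lemma 4 gives the claim for $\hat\Delta_i$. It also gives, eventually,
$$
|\hat S_i(n)-S_0|\le\varepsilon_n:=\exp(-c'n^{\alpha'}),\qquad \alpha'=\frac{p+1}{p+3}>\alpha .
$$

Let $\Pi$ be the spectral projector of $S_0$ for its eigenvalues on the imaginary axis. Put $\Lambda=S_0\Pi$ and $\theta_0=\Pi\xi_0(0)$. Then $e^{\pm\Lambda t}$ grow at most polynomially, and for some $\lambda>0$,
$$
\xi_0(t)=e^{\Lambda t}\theta_0+O(e^{-\lambda t}),\qquad \dot\xi_0(t)=\Lambda e^{\Lambda t}\theta_0+O(e^{-\lambda t}). \tag{10}
$$

The eigenvalues of $\hat S_i(n)$ lie within $O(\varepsilon_n^{1/d})=o(1/n)$ of those of $S_0$. For large $n$, the projectors $\Pi_i(n)$ and $\Pi$ are therefore resolvent integrals along the same fixed contour. Hence $|\Lambda_i(n)-\Lambda|=O(\varepsilon_n)$. Variation of constants and Grönwall's inequality give
$$
|e^{\Lambda_i(n)t}-e^{\Lambda t}|\le\mathrm{poly}(n)\,\varepsilon_n,\qquad |t|\le t_{n+1}. \tag{11}
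$$

The state routine of follower $i$ receives
$$
\sum_jH_{ij}(n)\,e^{-\Lambda_it_n}\big(e^{\Lambda_jt_n}z_j-\xi_0(t_n)\big)=\sum_jH_{ij}(n)(z_j-\theta_0)+\nu_i(n).
$$
By (3), (10) and (11), $|\nu(n)|\le\mathrm{poly}(n)(\varepsilon_n+e^{-\lambda t_n})$. Lemma 4 therefore applies with any $\beta\in(\alpha,\alpha')$ and bounds $\hat\theta_i-\theta_0$. Substituting into (4) and using (10)–(11) proves the estimate, after decreasing $c$ to absorb polynomial factors. The transmission bounds follow from (3) and (11). ∎

### B. Stability of Control

**Theorem 2.** Under the hypotheses of Theorem 1 and Assumption 3, the design of Section III achieves formation tracking.

*Proof.* By Lemma 1, an admissible input always exists. By (5), $\dot x_{i,r}$ is bounded, so there is no finite escape. Drop the index $i$. Theorem 1, constraint (5) and the Lipschitz continuity of $\psi$ and $\mathrm{sat}_{\bar a}$ give
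$$
\dot{\tilde x}_r=\psi(\tilde x)+\omega(t),\qquad \omega(t)\to0\ \text{almost surely}.
$$
In the coordinates $\eta$, we have $\dot\eta_r=-s_r+\omega$ and $\dot\eta_{l-1}=\eta_l+\dot\eta_l$.

Suppose that eventually $\dot\eta_l=-s_l+\omega$. If a component of $\eta_l$ has modulus at least $\mu_l/2$, the same component of $s_l$ has the same sign and modulus at least $\mu_l/4$. Since eventually $|\omega|\le\mu_l/8$, it follows that eventually $|\eta_l|\le\mu_l/2$. From then on $s_l=\eta_l+s_{l-1}$, and, if $l>1$, $\dot\eta_{l-1}=-s_{l-1}+\omega$.

By downward induction, eventually $\dot\eta_l=-(\eta_1+\dots+\eta_l)+\omega$ for every $l$. This is a Hurwitz linear system with vanishing input, so $\tilde x\to0$. ∎

### C. Exactness of the Resilience Condition

**Theorem 3.** Let $\mathcal X$ satisfy Assumption 2, and consider leaders satisfying Assumption 1. Problem K is solvable if and only if $\mathrm C_K(d)$ holds, and Problem U is solvable if and only if $\mathrm C_U(d)$ holds. Under Assumption 3, the same conditions are necessary and sufficient for formation tracking.

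*Proof.* Sufficiency is Theorems 1 and 2. Suppose the relevant condition fails for a set $T$. By Lemma 2, both $0$ and a nonzero vector $v=(\lambda_i\mathbf e)_{i\in T}$ can be hidden from $T$ by Borel responses. In Problem K we may take all $\lambda_i=1$.

Compare two worlds with $S_0=0$ and the same follower initial states. In the first, $\xi_0=0$ and $\Delta=0$. The second differs only in that $\xi_0=-\mathbf e$ in Problem K, or $\Delta=-(v,0)$ in Problem U. Both worlds satisfy Assumptions 1 and 3(i). Run any scheme in both with the same random numbers, using primes for the second.

Suppose the followers in $T$ have received identical innovations in the two worlds before sample $n$. Then $z_T'(n)=z_T(n)$ on every channel, so
$$
(z'(n)-\theta')-(z(n)-\theta)=(v^\circ,w(n))
$$
for some letter $w(n)$. Here $v^\circ=v$ on the channel whose target was changed, and $v^\circ=0$ on the others. On each channel and in both worlds, set
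$$
H(n)=\sigma(w(0)\cdots w(n)),
$$
where $\sigma$ is the Borel response hiding $v^\circ$. Then $\epsilon_T'(n)=\epsilon_T(n)$.

This recursion defines an admissible attack. Under it, the followers in $T$ produce identical estimates and trajectories in both worlds. The two references of one of them differ by a nonzero constant. The scheme therefore fails with probability at least $1/2$ in one of the worlds. ∎

**Corollary 1.** Suppose the attacker must use the same sequence on all channels. Then Theorem 3 holds with conditions $\mathrm C_K(D)$ and $\mathrm C_U(D)$, where $D$ is the total channel dimension: $d(d+1)$ in Problem K and $d(d+2)$ in Problem U.

*Proof.* Regard the channels as one channel of dimension $D$. Lemmas 2–4 hold in any dimension. For necessity, use Lemma 2 to place the hidden vector in the first coordinate of the state or displacement block, and repeat the preceding proof.

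For sufficiency, run a $D$-dimensional routine for each of $S_0$, $\xi_0$ and, in Problem U, $\Delta$, with the same modes and parameters as before. The routines take turns by whole tests, and the next test goes to the routine that has used the fewest samples. Tests around time $n$ have length $O(n^{1/3})$, so each routine receives an asymptotically equal share of the samples.

The active routine treats its own coordinates as before. On the other coordinates, it multiplies its transmission by $2^n$ and its innovation by $2^{-n}$. There it sees the target zero, with a perturbation bounded by $\mathrm{poly}(n)2^{-n}$. The proof of Lemma 4 requires consecutive samples only within a test, so it still applies. The error estimates of Theorem 1 and the proof of Theorem 2 follow as before. ∎

This variant is also independent of the network and the fault class, but its transmissions grow exponentially.

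## V. Case Study

We now evaluate the conditions. All classes below satisfy Assumption 2, and the dimension $d$ is arbitrary unless specified.

By Lemma 2, it suffices to test $\mathrm C_K$ on $v=(\mathbf e,\dots,\mathbf e)$. Put $g_0=\mathbf e$ and $g_j=\mathbf e-w_j$ for $j\in T^c$. Then
$$
[H(v,w)]_i=\sum_{j\in T^c\cup\{0\}}a_{ij}g_j,\qquad i\in T. \tag{12}
$$
A sequence *cuts off* $T$ if all weights in (12) vanish at all times. Such a sequence violates $\mathrm C_K$.

### A. Example 1: Nonnegative and Independent Faults

Call $\mathcal X$ *independent* if it is a product of classes $\mathcal X_i$, one for each row of $H$. Call it *memoryless* if it consists of all sequences in a compact set $\mathcal K$.

**Corollary 2.**

(a) If all weights are nonnegative, then $\mathrm C_K$ and $\mathrm C_U$ each hold exactly when no sequence cuts off a nonempty set.

(b) If $\mathcal X$ is independent and convex, then $\mathrm C_K$ holds exactly when no sequence cuts off a nonempty set.

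(c) If $\mathcal X$ is independent and memoryless, then $\mathrm C_U$ holds exactly when every matrix in $\mathcal K$ is nonsingular.

*Proof.* (a) Suppose $\mathrm C_U$ fails. By Lemma 2, some $(\lambda_i\mathbf e)_{i\in T}$ with $\max_i\lambda_i>0$ can be hidden. Probing with zero letters gives a sequence in $\mathcal X$ with $\sum_{j=0}^Ma_{ij}(n)(\lambda_i-\lambda_j)=0$ for $i\in T$, where $\lambda_j=0$ outside $T$. Nonnegativity shows that this sequence cuts off the followers maximizing $\lambda_i$.

(b) Suppose $T$ cannot be cut off. By independence, there is an $i\in T$ whose weights in (12) cannot all vanish forever. By compactness, they cannot all vanish during the first $L$ samples, for some $L$. Strictly separating the origin from a compact convex set gives numbers $b_j(n)$ such that
$$
\sum_{n<L}\ \sum_{j\in T^c\cup\{0\}}a_{ij}(n)b_j(n)>0\quad\text{on }\mathcal X_i .
$$
After a small perturbation, all $b_0(n)\ne0$. The probes $g_j(n)=\mathbf e\,b_j(n)/b_0(n)$ then make (12) nonzero at some sample.

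(c) A null vector of a singular matrix can be hidden from the set of all followers. Conversely, suppose $v\ne0$ can be hidden from $T$. If $T^c$ is empty, we already have a singular matrix. Otherwise, fix $H^0\in\mathcal K$ and let $J$ be its principal submatrix on $T^c$.

If $J$ is invertible, choose $w$ with $[H^0(v,w)]_{T^c}=0$ and put $z=(v,w)$. If $J$ is singular, choose $0\ne w\in\ker J$ and put $z=(0,w)$. Since both $v$ and $0$ can be hidden, some $H\in\mathcal K$ has $[Hz]_T=0$. Combine the rows of $H$ on $T$ with those of $H^0$ on $T^c$. The resulting matrix lies in $\mathcal K$ and annihilates $z\ne0$. ∎

Part (a) recovers the joint connectivity condition familiar from [6]. Parts (b) and (c) settle the case where each weight varies independently in a compact interval, with or without bounds on its increments:

- Problem K is solvable exactly when the links whose intervals exclude zero contain a spanning tree rooted at the leader.
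- Problem U is solvable exactly when $\det H\ne0$ throughout the box of weights.

For the second statement, note that such a class contains all constant sequences in the box and is contained in the memoryless class.

For instance, take $M=2$, $a_{10}=a_{21}=1$ and $|a_{12}(n)|\le\Theta$. If $a_{20}=0$, then $\det H=1$, and both problems are solvable for every $\Theta$. The standard error dynamics $\dot z=-Hz$, however, are unstable for constant $a_{12}<-2$. If $a_{20}=1$, then $\det H=2+a_{12}$. Problem K remains solvable for every $\Theta$, while Problem U is solvable exactly for $\Theta<2$.

### B. Example 2: Slow and Moving Attacks

When the attack can move between links, its speed matters.

**Corollary 3.**

(a) Suppose that, at every sample, the links with $|a_{ij}|\ge a_*$ contain a spanning tree rooted at the leader. If each weight changes by at most $\varrho<a_*$ per sample, then $\mathrm C_K$ holds.

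(b) Fix nominal weights $a^0_{ij}\ge0$ with at least one unpinned follower, and let $\Theta\ge\max_i\sum_ja^0_{ij}$. At each sample, the attacker may perturb up to $F\ge1$ existing follower-to-follower links entering each follower, each by at most $\Theta$. Then $\mathrm C_K(d)$ holds exactly when $d>F$ and every nonempty set $T$ of unpinned followers contains a follower with more than $F$ in-neighbors outside $T$.

*Proof.* (a) First probe with $g_j=0$ for all $j\in T^c$. Hiding forces $a_{i0}=0$ for all $i\in T$. The tree must therefore enter $T$ through a link from a follower $j$ to a follower $i$, with $|a_{ij}|\ge a_*$. Next probe with $g_j=R\mathbf e$, keeping the other follower probes zero. The norm of (12) is at least $R(a_*-\varrho)-\bar h$, which is positive for large $R$.

(b) If $T$ contains a pinned follower, the probe $g_j=0$ for $j\in T^c$ exposes the error. Suppose instead that $T$ is unpinned.

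If $d>F$ and some $i\in T$ has $F+1$ outside in-neighbors, give these neighbors linearly independent $g_j$ and set the other follower probes to zero. At least one of these $F+1$ links is intact, so (12) is nonzero.

Otherwise, for each $i\in T$ and each letter, the vectors $g_j$ of its outside in-neighbors span a space of dimension at most $F$. Choose among them a basis of maximal volume. By Cramer's rule, each of these $g_j$ has coordinates of modulus at most one in that basis. The coordinates of $\sum_{j\in T^c}a^0_{ij}g_j$ are thus bounded by $\Theta$. Subtracting them from the weights of the basis links makes (12) zero. ∎

The graph condition in (b) is strong $(F+1)$-robustness, a notion used in [17]. The dimension condition is a separate obstruction. If $d\le F$, no graph with an unpinned follower is resilient, even if its intact links contain a spanning tree at every sample.

### C. Example 3: A Tolerable Class with a Long Transient

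The observer may need a long time before its estimates become accurate. In general, exponential dependence on $M$ cannot be avoided.

**Proposition 1.** Consider Problem U with $d=1$ and separately attacked channels. Let $\mathcal X$ be memoryless, with
$$
\mathcal K=\{EG:\ E=\mathrm{diag}(\pm1),\ G+G^\top\succeq2I,\ \|G\|\le39\}.
$$
The problem is solvable. However, for every scheme, even a centralized one, and every $n$, there are $\Delta\in\{\pm1\}^M$ and an attack such that, after $n$ samples,
$$
\Pr(|\hat\Delta-\Delta|<1)\le ne^{-M/8}+2^{-M}.
$$

*Proof.* Every principal submatrix of $EG$ is invertible, so the zero probe establishes $\mathrm C_U(1)$.

Take $S_0=0$ and $\xi_0=0$, and use $H=I$ on the state and dynamics channels. Call a transmission $z$ on the displacement channel *maskable* if $\Delta_iz_i\le0$ for at least $M/4$ indices. For such $z$, put
$$
x=z-\Delta,\qquad E=\mathrm{diag}(\mathrm{sign}\,x_i),\qquad y_i=E_{ii}(1+|z_i|),
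$$
with $\mathrm{sign}\,0=1$. Then $x^\top y\ge\|x\|^2$ and $x^\top y\ge M/4$. If $|z_i|\ge2$, then $|x_i|\ge|y_i|/3$, and otherwise $y_i^2\le9$. Hence
$$
\|y\|^2\le9M+3x^\top y\le39\,x^\top y .
$$
The matrix
$$
G=\frac{(x^\top y)I+yx^\top-xy^\top}{\|x\|^2}
$$
satisfies $Gx=y$, $G+G^\top\succeq2I$ and $\|G\|=\|y\|/\|x\|\le39$. The attacker uses $H=EG$ for maskable transmissions and $H=I$ otherwise. In the first case, $\epsilon_i=1+|z_i|$.

Draw $\Delta$ uniformly, and compare with a fictitious run in which this channel always returns $1+|z_i|$. That run is independent of $\Delta$. By Hoeffding's inequality, each of its transmissions fails to be maskable with probability at most $e^{-M/8}$. The two runs therefore agree for $n$ samples except with probability at most $ne^{-M/8}$. The fictitious estimate has error below one with probability at most $2^{-M}$. The bound thus holds on average over $\Delta$, and hence for some $\Delta$. ∎

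## VI. Conclusions

For compact shift-invariant classes of multiplicative link faults, and leaders without exponentially growing modes, the only obstruction to distributed reference estimation is an error that can be hidden from a group of followers. When no such error exists, one randomized observer converges without knowing the network or the faults. With sufficient input authority, a local MPC then achieves formation tracking.

These results assume synchronized sampling and exact real-valued messages. They do not address persistent measurement noise or quantization, and no attempt has been made to optimize the transient on easy fault classes.

## References

[1] B. Xu, Y. Dai, A. Suleman, and Y. Shi, "Adaptive distributed observer-based model predictive control for multi-agent formation with resilience to communication link faults," arXiv:2410.23592, 2024.

[2] C. Chen, K. Xie, F. L. Lewis, S. Xie, and R. Fierro, "Adaptive synchronization of multi-agent systems with resilience to communication link faults," *Automatica*, vol. 111, 108636, 2020.

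[3] Q. Yang, Y. Lyu, X. Li, C. Chen, and F. L. Lewis, "Adaptive distributed synchronization of heterogeneous multi-agent systems over directed graphs with time-varying edge weights," *J. Franklin Inst.*, vol. 358, pp. 2434–2452, 2021.

[4] H. Su, H. Zhu, and Z. Zeng, "Adaptive event-triggered distributed observer under communication link faults," *IEEE Trans. Autom. Control*, pp. 2992–3007, 2025.

[5] X. An, Y. Wu, G. Li, J. Hu, and B. Li, "Adaptive cooperative guidance with resilience to communication link faults."

[6] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, pp. 169–182, 2005.

[7] D. Zelazo and M. Bürger, "On the robustness of uncertain consensus networks," *IEEE Trans. Control Netw. Syst.*, vol. 4, pp. 170–178, 2017.

[8] D. Mukherjee and D. Zelazo, "Consensus over weighted directed graphs: A robustness perspective," arXiv:1609.00283, 2016.

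[9] Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, "Distributed adaptive stabilization," arXiv:2105.14004, 2021.

[10] K. Winkler, *Characterization of Consensus Solvability under Message Adversaries*, dissertation, TU Wien, 2019.

[11] H. Kobayashi, H. Hanafusa, and T. Yoshikawa, "Controllability under decentralized information structure," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[12] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, 1981.

[13] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[14] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[15] H. P. Young, "Learning by trial and error," *Games Econ. Behav.*, vol. 65, 2009.

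[16] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, 1992.

[17] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, vol. 108, 2019.
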